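# Overcomplete Independent Component Analysis in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overcomplete independent component analysis (ICA), with $k$ sources in dimension $p<k$, reduces to finding $k$ rank-one matrices from a basis of their span. Podosinnikova et al. (2019) proposed a semi-definite program for this step. For random components, they proved that it finds one of the matrices when $k<(2-\varepsilon)p\log p$, and conjectured the rate $p^2/4$. We give a different algorithm that finds all of them whenever $k\le(1-\varepsilon)p^2/3$. It performs polylogarithmically many multiplications of $O(k)\times O(k)$ matrices, so its running time is $k^{\omega+o(1)}=O(k^{2.372})$. For $k\asymp p^2$, the best previous bound we know of is $\widetilde O(k^{3.5})$. In this regime the algorithm also tolerates adversarial noise of inverse polylogarithmic spectral norm, and it decomposes fourth-order tensors in the same time. The analysis rests on a Bai–Yin law for matrices with independent blocks of columns, proved with a quadratic matrix martingale.

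## 1 Introduction

In *independent component analysis (ICA)*, an observation $x\in\mathbb R^p$ has the form
$$x=D\alpha,$$
where the $k$ coordinates of $\alpha$ are independent *sources* and $D=(d_1,\dots,d_k)$ is an unknown *mixing matrix*. If $k\le p$, whitening reduces the estimation of $D$ to a search for orthonormal vectors. No such reduction exists in the *overcomplete* case $k>p$.

One can still estimate the subspace
$$W:=\mathrm{Span}\{d_1d_1^\top,\dots,d_kd_k^\top\}$$
from the fourth-order cumulant or from Hessians of the cumulant generating function. For generic $D$ and $k\le p(p-1)/2$, the only rank-one matrices in $W$ are the multiples of the *atoms* $d_id_i^\top$ (see Wang and Seigal, 2026). This leads to the problem we study: *given an estimate of $W$, recover order $p^2$ atoms at about the cost of computing an orthonormal basis of $W$.*

Existing methods fall into three groups.

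(a) *Algebraic methods* descend from FOOBI (Cardoso, 1991; De Lathauwer et al., 2007). They handle generic inputs up to a constant fraction of the ambient dimension (Johnston et al., 2023; Dastidar et al., 2025), and tolerate inverse polynomial noise on smoothed inputs (Bhaskara et al., 2019). They compute the kernel of a linear system with about $k^2/2$ unknowns.

(b) *Sum-of-squares and spectral methods* tolerate much more noise (Ma et al., 2016; Hopkins et al., 2019). The closest work to ours is that of Hopkins et al. It lifts $W$ to the span of the tensors $d_i^{\otimes3}$ and recovers most components in time $\widetilde O(k^2p^3)$, up to factors depending on condition numbers. A recent preprint (arXiv:2612.07768) treats a different regime, that of tensor ranks beyond the spectral threshold.

(c) *Methods that find one atom at a time* have cheap iterations but weaker guarantees. The landscape analysis of the subspace power method requires a sufficiently good starting point (Kileel et al., 2021). The OverICA algorithm of Podosinnikova et al. (2019) was designed to combine low cost with recovery up to $k=p^2/4$, but its published guarantee covers one atom and $k<(2-\varepsilon)p\log p$.

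We obtain this combination, up to $p^2/3$, through three contributions:

1. The FOOBI kernel need not be computed. A few random elements of it suffice, and alternating projections produce them.
2. For random components, these projections converge at a rate independent of the dimension. This is the main mathematical step.
3. A random walk extracts the atoms from these elements without relying on small gaps between eigenvalues.

Section 2 presents the algorithm and the results, and Section 3 compares complexities. The proofs are in the appendices.

## 2 Overcomplete ICA via Alternating Projections

### 2.1 Algorithm Overview

We identify $p\times p$ matrices with vectors in $\mathbb R^{p^2}$, and $p^2\times p^2$ matrices with fourth-order tensors. The atoms become vectors $a_i=d_i\otimes d_i$, and $a_ia_i^\top=d_i^{\otimes4}$. Let $\mathcal S_r$ be the space of symmetric tensors of order $r$, and let $W_r:=\mathrm{Span}\{d_i^{\otimes r}\}$. Averaging over permutations of the four indices gives the orthogonal projection $\mathrm{Sym}$ onto $\mathcal S_4$.

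Let $P$ and $J$ be the orthogonal projectors of $\mathbb R^{p^2}$ onto $W$ and onto the traceless matrices. We write $\|\cdot\|$ for Euclidean and operator norms. Distances between tensors use the Frobenius norm $\|\cdot\|_F$, and distances between unit vectors of $\mathbb R^p$ are taken up to sign.

> **Algorithm 1**
>
> **Input:** observations and the latent dimension $k$.
> Parameters: accuracy $\delta$, the constant $\gamma$ of Assumption 2.1, and $L=\lceil C_0(\gamma)\log(k/\delta)\rceil$.
>
> **STEP I. Estimation of the subspace.** Compute the projector $\widehat P$ onto an estimate $\widehat W$ of $W$.
>
> **STEP II. Estimation of the atoms.**
> Compute $\widehat M_1,\dots,\widehat M_L$ by alternating projections (Section 2.4.1).
> Run $8Lp^2$ random walks to obtain candidates (Section 2.4.2).
> Cluster the candidates (Section 2.4.3).
>
> **Output:** the cluster representatives.

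### 2.2 Assumptions

We normalize $\|d_i\|=1$ and take $3\le p\le k$. The algorithm is analyzed under a deterministic condition, which we then verify for random components.

**Assumption 2.1.** For some $\gamma\in(0,1)$:

(a) the eigenvalues of the Gram matrix of $Ja_1,\dots,Ja_k$ lie in $[\gamma,1/\gamma]$;

(b) $\sum_{j\ne i}\langle d_i,d_j\rangle^4\le1-\gamma$ for every $i$;

(c) $\mathrm{dist}(X,\mathcal S_4)^2\ge\gamma\,\mathrm{dist}(X,W_4)^2$ for every $X\in W\otimes W$.

Part (c) is a quantitative form of the identity $(W\otimes W)\cap\mathcal S_4=W_4$ on which FOOBI rests.

### 2.3 Step I: Subspace Estimation

Any estimator of $W$ can be used, including the generalized covariances of OverICA. We only require that $\widehat W$ be a $k$-dimensional subspace of $\mathcal S_2$ with
$$\|\widehat P-P\|\le\eta. \tag{1}$$
The error may depend on $D$ in an arbitrary way.

### 2.4 Step II: Estimation of the Atoms

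#### 2.4.1 The Alternating Projections

For a $p^2\times p^2$ matrix $X$, put
$$\widehat{\mathcal A}(X):=\widehat P\,\mathrm{Sym}(\widehat PX\widehat P)\,\widehat P,\qquad \widehat\Phi(X):=J\,\widehat{\mathcal A}^{L}(X)\,J.$$
Let $f(\lambda):=\max(\lambda,\gamma^2)^{-1/2}$, and let $Z_1,\dots,Z_L$ have independent standard normal entries. We compute the symmetric matrices
$$\widehat B:=\widehat\Phi(\widehat P),\qquad \widehat F:=f(\widehat B),\qquad \widehat\Psi:=\widehat B\widehat F,\qquad \widehat M_l:=\widehat F\,\widehat\Phi(Z_l)\,\widehat F. \tag{2}$$

**Intuition.** Without noise, the iterates converge to a combination $\sum_ic_i\,a_ia_i^\top$. Starting from $P$ gives positive coefficients, so the limit can be used for whitening. Starting from $Z_l$ gives random coefficients. After whitening, the limits share an orthonormal system of eigenvectors, one for each atom.

#### 2.4.2 The Random Walk

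Without noise, diagonalizing one of these matrices would finish the task. But its eigenvalue gaps are polynomially small, so this would be unstable. Instead, let
$$h_0(\lambda):=\frac{1-\lambda^2}{1+\lambda^2},\qquad h_1(\lambda):=\frac{2\lambda}{1+\lambda^2},\qquad\text{so that } h_0^2+h_1^2=1.$$
A walk starts at a uniformly random coordinate vector $u\in\mathbb R^{p^2}$. At step $l=1,\dots,L$, it chooses $\sigma_l\in\{0,1\}$ with probability $\|h_{\sigma_l}(\widehat M_l)u\|^2$. It then replaces $u$ by the normalization of $h_{\sigma_l}(\widehat M_l)u$.

At the end, the walk is discarded if $\|\widehat\Psi u\|<\gamma/2$. Otherwise we view $\widehat\Psi u$ as a symmetric $p\times p$ matrix. The walk's **candidate** is a unit eigenvector for the eigenvalue of largest modulus.

The idea comes from repeated quantum non-demolition measurements, which collapse a state onto a common eigenvector (Bauer and Bernard, 2011). All walks use the same matrices, so they can be advanced together by matrix multiplication.

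#### 2.4.3 Clustering

No deflation is needed. Call a candidate **popular** if at least $L$ candidates, itself included, lie within $2\delta/7$ of it. The algorithm returns a maximal family of popular candidates whose pairwise distances exceed $6\delta/7$.

#### 2.4.4 Identifiability

**Theoretical Results.** We count exact arithmetic operations, and $\omega<2.372$ is the exponent of matrix multiplication (Alman et al., 2025). *Very high probability* means probability $1-O(p^{-A})$ for every fixed $A$.

**Theorem 2.1 (Main theorem).** *Fix $\varepsilon\in(0,1/4]$. There is $C=C(\varepsilon)$ with the following property. Let $p\le k\le(1-\varepsilon)p^2/3$, let the $d_i$ be independent and uniform on the unit sphere, and let $0<\delta\le1/C$ and $0\le\eta\le 1/C$. Each statement below holds with probability $1-O(1/k)$.*

*(i) Given any $\widehat W$ satisfying (1), Step II takes $p^{2\omega+o(1)}L^2$ operations. Its outputs can be matched one-to-one with the $d_i$, at distance at most $\delta$, leaving at most $CkL^5\eta^2/\delta^2$ vectors unmatched on each side.*

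*(ii) Given an orthonormal basis of $\widehat W$ with $\eta\le(\delta/k)^C$, all $k$ components can be recovered within $\delta$ in $k^{\omega+o(1)}L^2$ operations.*

*(iii) The conclusion of (i) also holds if the input is a symmetric tensor $\sum_i\kappa_id_i^{\otimes4}+E$, where $|\kappa_i|\ge1$ and the $p^2\times p^2$ matrix $E$ has $\|E\|\le\eta$.*

For fixed $\delta$, noise $\eta=c/\log^{5/2}k$ with $c$ small thus leaves $99\%$ of the components recoverable. In (iii) the weights may have either sign, so the result covers the fourth-order cumulant of sources with kurtoses of mixed signs.

Theorem 2.1 follows from the next two results.

**Theorem 2.2.** *Under Assumption 2.1, statement (i) holds with probability $1-O(1/k)$ over the algorithm's randomness, with constants depending only on $\gamma$.*

**Theorem 2.3.** *In the setting of Theorem 2.1, Assumption 2.1 holds with $\gamma=\varepsilon^2/600$, with very high probability.*

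The proof of Theorem 2.3 needs the least singular value of a nearly square matrix with about $p^3/3$ rows. This matrix depends on only $kp$ random numbers, and it consists of independent blocks of norm one. Matrix Chernoff bounds do not control its least singular value. We prove the following.

**Theorem 2.4.** *Let $V$ be a random $N\times r$ matrix with $r\le2N^{1/3}$, and put $\rho=r/N$. Suppose that $V^\top V=I$ and $\mathbb E\,VV^\top=\rho I$. Suppose also that, with constants $C_q$ independent of $N$,*
$$\|\mathrm{Tr}(V^\top BV)\|_{L^q}\le C_q\,\rho\,\mathrm{Tr}B\qquad\text{for all }B\succeq0,\ q\ge1. \tag{3}$$
*Fix $y\in(0,1)$ and $\theta>0$. Let $V_1,\dots,V_k$ be independent copies of $V$, with $kr\le yN$. Then, with probability $1-O(N^{-A})$ for every $A$, all $kr$ singular values of $[V_1,\dots,V_k]$ lie in $[1-\sqrt y-\theta,\ 1+\sqrt y+\theta]$.*

These are the edges found by Bai and Yin (1993) for independent entries, and by Chafaï and Tikhomirov (2018) for a large class of independent columns. Our proof borrows two ideas. Adding one summand at a time comes from the barrier method (Batson et al., 2012). Viewing a resolvent as a martingale along characteristics comes from random matrix theory (see von Soosten and Warzel, 2019).

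**Phase Transition.** Theorem 2.4 shows that $(W\otimes\mathbb R^p)\cap\mathcal S_3=W_3$, with a constant angle, for $k\le(1-\varepsilon)p^2/3$ (Lemma C.1). This is the intersection used by Hopkins et al. (2019). The constant $1/3$ is sharp for it. Indeed, $\mathcal S_3$ has codimension $p(p^2-1)/3$ in $\mathcal S_2\otimes\mathbb R^p$, so for linearly independent atoms the identity fails once $k>p(p+1)/3$. The same count at order four shows that Assumption 2.1 requires $\binom k2\le p^2(p^2-1)/12$, that is, $k\le p^2/\sqrt6+1$.

## 3 Computational Complexities

Table 1 compares the cost of Step II. With ordinary matrix multiplication, Algorithm 1 costs $\widetilde O(k^3)$. The FOOBI system has order $k^4$ entries, and a basis of $W_3$ has order $k^{2.5}$ entries. Methods that form these objects therefore cannot reach $k^{\omega+o(1)}$ through faster multiplication alone.

**Table 1.** Proven ranges, and running times at fixed accuracy for $k\asymp p^2$.

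| Procedure | Proven range | Time |
|---|---|---|
| OverICA | one atom, $k<(2-\varepsilon)p\log p$, random $D$ | no guarantee at $k\asymp p^2$ |
| FOOBI | $k\le cp^2$, generic $D$ | $O(k^6)$, or $k^{2\omega+o(1)}$ |
| Hopkins et al. | bounded condition numbers | $\widetilde O(k^{3.5})$ |
| Algorithm 1 | $k\le(1-\varepsilon)p^2/3$, random $D$ | $k^{\omega+o(1)}$ |

## 4 Conclusion

For random mixing matrices with $k\le(1-\varepsilon)p^2/3$, all atoms can be recovered from their span in essentially the time of one $k\times k$ matrix product. This exceeds the rate conjectured for OverICA, but it does not decide that conjecture, which concerns a specific semi-definite program. We leave open whether Assumption 2.1(c) holds with constant $\gamma$ up to $p^2/\sqrt6$. We have not studied floating-point behavior or run experiments.

## Appendix A: Technical Details

We use four standard facts.

**(F1) Burkholder–Rosenthal inequality** (Junge and Xu, 2003). For a random symmetric matrix, write $\|X\|_{(q)}:=(\mathbb E\,\mathrm{Tr}|X|^q)^{1/q}$. For symmetric matrix martingale differences $\Delta_s$ and $q\ge2$,
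$$\Big\|\sum_s\Delta_s\Big\|_{(q)}\le C_q\Big(\sum_s\|\Delta_s\|_{(q)}^q\Big)^{1/q}+C_q\Big\|\sum_s\mathbb E_{s-1}\Delta_s^2\Big\|_{(q/2)}^{1/2}.$$

**(F2) Moment comparison.** If $g$ is an even polynomial of degree at most six and $d$ is uniform on the sphere, then $\|g(d)\|_{L^q}\le C_q\|g(d)\|_{L^1}$. This follows from the Gaussian statement (Janson, 1997, Chapter 5). Homogenize $g$, and use the independence of the norm and the direction of a Gaussian vector.

**(F3) Irreducibility** (Weyl, 1939). For $p\ge3$, the following representations of $O(p)$ are irreducible:

- the traceless tensors in $\mathcal S_2$;
- the traceless tensors in $\mathcal S_3$;
- the space $\mathcal H$ of traceless tensors in $\mathcal S_2\otimes\mathbb R^p$ that are orthogonal to $\mathcal S_3$.

An invariant symmetric operator on any of them is therefore scalar. We have $\dim\mathcal H=p(p^2-4)/3$.

**(F4) Lipschitz functions.** For symmetric matrices, $\|g(X)-g(Y)\|_F\le\mathrm{Lip}(g)\|X-Y\|_F$. To see this, expand both sides between eigenbases of $X$ and $Y$.

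## Appendix B: Proof of Theorem 2.4

Fix a real number $a$, of either sign, with $1<|a|<y^{-1/2}$. Fix $\mu_0\in(a^2,1/y)$ and a positive $\vartheta<\min\{\mu_0-a^2,(|a|-1)/4\}$. Constants in this appendix may depend on these choices and on $q$. Define
$$Y_t:=V_tV_t^\top-\rho I,\qquad R_0:=aI,\qquad R_t:=R_{t-1}+R_{t-1}Y_tR_{t-1}.$$
The process $R_t$ is a martingale. We first show that it stays small. We then show that $R_k^{-1}$ is nearly an affine function of $\sum_tV_tV_t^\top$, and count its positive eigenvalues.

Let $K:=N^{1/40}$, and let $\tau$ be the first $t\le k$ with $\|R_t\|>K$, or $\infty$ if there is none. Let $\mu_t:=\mu_{t-1}+\rho\mu_{t-1}^2$. Since $1/\mu_t\ge1/\mu_{t-1}-\rho$ and $k\rho\le y$,
$$\mu_t\le\mu:=(1/\mu_0-y)^{-1}\qquad(t\le k).$$

**Lemma B.1.** *With very high probability, for all $t<j\le k$ with $t\le\tau$,*
$$\|V_j^\top R_tV_j-aI\|\le\vartheta,\qquad V_j^\top R_t^2V_j\preceq\mu_tI. \tag{4}$$

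*Proof.* Let $B_1,B_2$ be fixed $N\times r$ matrices of norm at most one, and let $X=B_1^\top VV^\top B_2$. For a unit vector $u$,
$$\|X\|\le\|V^\top B_1\|_F\|V^\top B_2\|_F,\qquad \|Xu\|^2\le\|V^\top B_1\|_F^2\,\|V^\top B_2u\|^2 .$$
By (3) and Cauchy–Schwarz, $\|X\|$ has $L^q$ norm at most $C\rho r$, and $\mathbb E\,X^\top X\preceq C\rho^2rI$. The same bounds hold for $X^\top$, and hence for the centered version of $X+X^\top$.

Write $R=R_{s-1}$ and $Y=Y_s$, and put
$$\Lambda_s:=R^2YR+RYR^2+\mu_{s-1}RYR-\rho\,(RYR^3+R^3YR).$$
Fix $j$ and condition on $V_j$. For $t<j$, the sums
$$\sum_{s\le t\wedge\tau}V_j^\top R_{s-1}Y_sR_{s-1}V_j\qquad\text{and}\qquad\sum_{s\le t\wedge\tau}V_j^\top\Lambda_sV_j \tag{5}$$
are martingales. Each increment is a sum of boundedly many centered terms of the kind just considered, with coefficients $O(K^4)$. We have $kr\le N$, $k\rho\le1$ and $\rho r\le4N^{-1/3}$. So (F1) bounds the $\|\cdot\|_{(q)}$ norm of each sum by
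$$CK^4N^{1/q}\big(\rho r+\sqrt{\rho r}\big)\le CN^{1/q-1/15}.$$
Take $q$ large, apply Markov's inequality, and take a union bound over $t$ and $j$. With very high probability, all sums in (5) have norm at most $\vartheta$. This gives the first part of (4).

On the same event, we prove the second part by induction on $t$, for all $j>t$ at once. It holds at $t=0$. For $s\le t$, the induction hypothesis at time $s-1$, with index $s$, gives $V_s^\top R^2V_s\preceq\mu_{s-1}I$. Therefore
$$\begin{aligned}YR^2Y&=V_s(V_s^\top R^2V_s)V_s^\top-\rho(YR^2+R^2Y)-\rho^2R^2\\&\preceq\mu_{s-1}(Y+\rho I)-\rho(YR^2+R^2Y).\end{aligned} \tag{6}$$
Expanding $R_s^2=(R+RYR)^2$ now yields $R_s^2-R_{s-1}^2\preceq\rho\mu_{s-1}R_{s-1}^2+\Lambda_s$. Sum over $s$, compress by $V_j$, and use the induction hypothesis again:
$$V_j^\top R_t^2V_j\preceq\Big(a^2+\vartheta+\sum_{s\le t}\rho\mu_{s-1}^2\Big)I\preceq\mu_tI.\qquad\blacksquare$$

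**Lemma B.2.** *With very high probability, $\tau=\infty$.*

*Proof.* Let $\Delta_s$ be the increments of $R^*_t:=R_{t\wedge\tau}$. Let $\mathcal B_s$ be the event that $s\le\tau$ and $\|V_s^\top R_{s-1}^2V_s\|>\mu$. By Lemma B.1, $\Pr(\mathcal B_s)=O(N^{-A})$ for every $A$. The definition of $\Delta_s$ and the identity in (6) give
$$\|\Delta_s\|\le\mu+1+K^2\mathbf 1_{\mathcal B_s},\qquad \mathbb E_{s-1}\Delta_s^2\preceq\rho\mu\,(R^*_{s-1})^2+K^4\,\mathbb E_{s-1}[\mathbf 1_{\mathcal B_s}]\,I.$$
The terms involving $\mathcal B_s$ are smaller than any power of $N$ in each fixed $L^q$. Put $x_t:=\|R_t^*\|_{(q)}^2$. Then (F1) and the triangle inequality give
$$x_t\le CN^{4/q}+C\rho\sum_{s<t}x_s .$$
Since $k\rho\le1$, Gronwall's inequality gives $x_k\le CN^{4/q}$. Hence
$$\Pr(\tau\le k)\le x_k^{q/2}/K^q\le CN^{2-q/40},$$
and $q$ is arbitrary. $\blacksquare$

We now work on the events of both lemmas. With $R=R_{t-1}$, put
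$$R^\sharp:=R-\rho R^2,\qquad \widetilde V_t:=(I-\rho R)^{-1}V_t,\qquad \Sigma_t:=I+V_t^\top R(I-\rho R)^{-1}V_t .$$
Since $\rho K^2\to0$, the matrices $R^\sharp$ and $R$ have the same inertia, and $\|\Sigma_t-(1+a)I\|\le2\vartheta$.

We have $R_t=R^\sharp+(RV_t)(RV_t)^\top$. By induction and the Woodbury identity, $R_t$ is invertible and
$$R_t^{-1}=R^{-1}+\rho(I-\rho R)^{-1}-\widetilde V_t\Sigma_t^{-1}\widetilde V_t^\top .$$
Summing over $t$ gives
$$R_k^{-1}\preceq(1/a+y+\vartheta)I-\sum_t\widetilde V_t\Sigma_t^{-1}\widetilde V_t^\top. \tag{7}$$
The matrix $\widetilde{\mathbf V}:=[\widetilde V_1,\dots,\widetilde V_k]$ differs from $[V_1,\dots,V_k]$ by at most $2\sqrt k\rho K=o(1)$ in norm. It therefore suffices to bound its singular values.

**Upper edge.** Take $a>0$. Every $R_t$ is then positive definite, so (7) gives
$$\|\widetilde{\mathbf V}\|^2\le(1+a+2\vartheta)(1/a+y+\vartheta).$$

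**Lower edge.** Take $a<0$, so that $\Sigma_t\prec0$. The two Schur complements of
$$\begin{pmatrix}R^\sharp&RV_t\\V_t^\top R&-I\end{pmatrix}$$
are $R_t$ and $-\Sigma_t$. By additivity of inertia, $R_t$ has exactly $r$ more positive eigenvalues than $R_{t-1}$. So $R_k^{-1}$ is positive definite on a subspace of dimension $kr$. Restricting (7) to this subspace gives
$$\sigma_{kr}(\widetilde{\mathbf V})^2\ge(|a|-1-2\vartheta)(1/|a|-y-\vartheta).$$

As $|a|\uparrow y^{-1/2}$ and $\vartheta\downarrow0$, the two bounds tend to $(1\pm\sqrt y)^2$. This proves the theorem. $\blacksquare$

## Appendix C: Proof of Theorem 2.3

All probabilistic statements in this appendix hold with very high probability. Write $g_{ij}=\langle d_i,d_j\rangle$.

### C.1 Parts (a) and (b)

Apply Theorem 2.4 with $r=1$ to the normalized traceless part of $d^{\otimes2}$. The hypotheses follow from (F2) and (F3). Before normalization its squared norm is $1-1/p$. Here $N=p(p+1)/2-1$, so we may take $y=2/3$. Thus
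$$\text{the Gram matrix of the }Ja_i\text{ has its spectrum in }[1/40,\,4], \tag{8}$$
which proves (a).

The traceless part of $d^{\otimes3}$ has squared norm $1-3/(p+2)$ and lies in a space of dimension of order $p^3$. The same argument with a small $y$ gives
$$(g_{ij}^3)_{i,j}\succeq0.9\,I. \tag{9}$$

Given $d_i$, the sum $\sum_{j\ne i}g_{ij}^4$ has independent terms and mean $3(k-1)/(p(p+2))\le1-\varepsilon$. By (F1) and (F2), its fluctuation is $O(1/p)$ in every $L^q$. The sum is therefore at most $1-\varepsilon/2$ for all $i$, which proves (b).

### C.2 Third-Order Tensors

**Lemma C.1.** *Every $X\in W\otimes\mathbb R^p$ satisfies $\mathrm{dist}(X,W_3)\le(7/\varepsilon)\,\mathrm{dist}(X,\mathcal S_3)$.*

*Proof.* For $w\in\mathbb R^p$, define the tensor
$$\iota(w)_{abc}:=2I_{ab}w_c-I_{ac}w_b-I_{bc}w_a .$$
The space $\mathcal S_2\otimes\mathbb R^p$ is the orthogonal sum of $\mathcal S_3$, $\iota(\mathbb R^p)$ and $\mathcal H$. For a unit vector $d$ and $v\perp d$, direct computation gives
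$$\|\iota(w)\|_F^2=6(p-1)\|w\|^2,\qquad\langle d\otimes d\otimes v,\iota(w)\rangle=2\langle v,w\rangle. \tag{10}$$
The projection of $d\otimes d\otimes v$ onto $\mathcal S_3$ has squared norm $\|v\|^2/3$. Its projection onto $\mathcal H$ therefore has squared norm $c_p\|v\|^2$, where $c_p=\frac{2(p-2)}{3(p-1)}$.

Let $V(d)$ be the matrix of the isometry $v\mapsto c_p^{-1/2}\,\mathrm{Proj}_{\mathcal H}(d\otimes d\otimes v)$, in an orthonormal basis of $d^\perp$. The entries of $V(d)V(d)^\top$ are even polynomials of degree at most six in $d$, and its mean is $O(p)$-invariant. By (F2) and (F3), Theorem 2.4 applies with $r=p-1$, $N=p(p^2-4)/3$ and $y=1-\varepsilon$. Since $1-\sqrt{1-\varepsilon}\ge\varepsilon/2$,
$$\Big\|\mathrm{Proj}_{\mathcal H}\sum_id_i\otimes d_i\otimes v_i\Big\|_F^2\ge\frac{\varepsilon^2}9\sum_i\|v_i\|^2\qquad\text{for all }v_i\perp d_i. \tag{11}$$

Subtracting an element of $W_3$ from $X$ changes neither distance in the lemma. So we may assume $X=\sum_id_i\otimes d_i\otimes v_i$ with $v_i\perp d_i$. Put $\Delta=\mathrm{dist}(X,\mathcal S_3)$. By (11) and (10),
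$$\sum_i\|v_i\|^2\le9\Delta^2/\varepsilon^2,\qquad 2\Big\|\sum_iv_i\Big\|\le\sqrt{6p}\,\Delta .$$
Split each atom into its traceless part and $I/p$. Then (8) gives
$$\|X\|_F^2\le4\sum_i\|v_i\|^2+\frac1p\Big\|\sum_iv_i\Big\|^2\le\Big(\frac{36}{\varepsilon^2}+\frac32\Big)\Delta^2.\qquad\blacksquare$$

### C.3 Fourth-Order Tensors

**Lemma C.2.** *Every $X\in W_3\otimes\mathbb R^p$ satisfies $\mathrm{dist}(X,W_4)\le2\,\mathrm{dist}(X,\mathcal S_4)$.*

*Proof.* Condition on $d_j$, and compress $\sum_{i\ne j}g_{ij}^2d_id_i^\top$ to $d_j^\perp$. The result has mean $\frac{k-1}{p(p+2)}I\preceq\frac13I$. Its terms are independent, have norm $O(1/p)$ in every $L^q$, and have second moment at most $3p^{-3}I$. By (F1), its fluctuation has $\|\cdot\|_{(q)}$ norm $O(p^{3/q-1/2})$. Hence, for all $j$ and all $v\perp d_j$,
$$\sum_{i\ne j}g_{ij}^2\langle d_i,v\rangle^2\le0.4\,\|v\|^2 .$$

As before, we may assume $X=\sum_id_i^{\otimes3}\otimes v_i$ with $v_i\perp d_i$. Let $X'$ be $X$ with its last two indices exchanged. Using $2st\le s^2+t^2$ and then (9),
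$$\langle X,X'\rangle=\sum_{i\ne j}g_{ij}^2\langle d_i,v_j\rangle\langle v_i,d_j\rangle\le\sum_{i\ne j}g_{ij}^2\langle d_i,v_j\rangle^2\le0.4\sum_j\|v_j\|^2\le\tfrac12\|X\|_F^2 .$$
Therefore $\|X\|_F\le\|X-X'\|_F\le2\,\mathrm{dist}(X,\mathcal S_4)$. $\blacksquare$

To prove (c), let $X\in W\otimes W$ and $\Delta=\mathrm{dist}(X,\mathcal S_4)$. Apply Lemma C.1 to each slice of $X$ along its last index. This gives $\widetilde X\in W_3\otimes\mathbb R^p$ with $\|X-\widetilde X\|_F\le7\Delta/\varepsilon$. Then $\mathrm{dist}(\widetilde X,\mathcal S_4)\le8\Delta/\varepsilon$, and Lemma C.2 yields $\mathrm{dist}(X,W_4)\le23\Delta/\varepsilon$. Since $23^2<600$, Theorem 2.3 follows. $\blacksquare$

## Appendix D: Proofs of Theorems 2.2 and 2.1

Constants now depend only on $\gamma$. The constant $C_0$ in the definition of $L$ is taken sufficiently large. We assume $\eta\le\gamma/8$ and put $\nu:=L\eta+(\delta/k)^3$.

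### D.1 The Noiseless Limit

Let $\Pi$ be the orthogonal projector onto $W_4$. Define $B,F,\Psi,M_l$ as in (2), with $P$ in place of $\widehat P$ and $\Phi(X):=J\,\Pi(X)\,J$ in place of $\widehat\Phi$.

Let $\Gamma=I+\Gamma_0$ be the Gram matrix of the tensors $d_i^{\otimes4}$. Then
$$\Phi(X)=\sum_ic_i\,(Ja_i)(Ja_i)^\top,\qquad c=\Gamma^{-1}(a_i^\top Xa_i)_{i\le k}.$$
By Assumption 2.1(b), $\Gamma_0$ has nonnegative entries and row sums at most $1-\gamma$. In particular, $\gamma I\preceq\Gamma\preceq2I$.

For $X=P$, the coefficient vector is
$$b=\Gamma^{-1}\mathbf 1=\sum_{m\ge0}\Gamma_0^{2m}(I-\Gamma_0)\mathbf 1 .$$
So $b_i\ge\gamma$, and $b=\mathbf 1-\Gamma_0b$ gives $b_i\le1$. By Assumption 2.1(a), $B$ has rank $k$ and its nonzero eigenvalues lie in $[\gamma^2,1/\gamma]$. Thus $F$ acts as $B^{-1/2}$ on the range of $B$. The vectors $u_i:=\sqrt{b_i}\,FJa_i$ form an orthonormal basis of this range, and
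$$\Psi u_i=\sqrt{b_i}\,(d_id_i^\top-I/p),\qquad\gamma\le\|\Psi u_i\|\le1. \tag{12}$$
On the kernel of $B$, the matrix $\Psi$ vanishes.

For $X=Z_l$, the coefficient vector has law $\mathcal N(0,\Gamma^{-1})$. Dividing its entries by the $b_i$ gives
$$M_l=\sum_{i=1}^k\lambda_{li}\,u_iu_i^\top. \tag{13}$$
The vectors $(\lambda_{li})_{i\le k}$ are independent over $l$. Each is a centered Gaussian with covariance between $I/2$ and $\gamma^{-3}I$.

### D.2 The Effect of Noise

**Lemma D.1.** *With probability $1-O(1/k)$,*
$$\|\widehat\Psi-\Psi\|_F\le C\sqrt k\,\nu,\qquad\|\widehat M_l-M_l\|_F\le C\sqrt{kL}\,\nu\quad\text{for all }l.$$

*Proof.* Let $\mathcal A$ be the map $\widehat{\mathcal A}$ with $P$ in place of $\widehat P$. Both maps are positive semi-definite contractions for the Frobenius inner product, and $\|\widehat{\mathcal A}-\mathcal A\|\le4\eta$.

The map $\mathcal A$ fixes $W_4$ and vanishes on $(W\otimes W)^\perp$. For $X\in W\otimes W$ orthogonal to $W_4$, Assumption 2.1(c) gives
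$$\langle X,\mathcal AX\rangle=\|X\|_F^2-\mathrm{dist}(X,\mathcal S_4)^2\le(1-\gamma)\|X\|_F^2 .$$
Hence $\|\widehat{\mathcal A}^L-\Pi\|\le4L\eta+(1-\gamma)^L\le C\nu$. Since $\|\widehat P\|_F=\sqrt k$ and $\|\widehat P-P\|_F\le\sqrt{2k}\,\eta$, we get $\|\widehat B-B\|_F\le C\sqrt k\,\nu$. The functions $f(\lambda)$ and $\lambda f(\lambda)$ are Lipschitz, so (F4) gives the same bound for $\widehat F-F$ and $\widehat\Psi-\Psi$.

By Weyl's inequality, all but $k$ eigenvalues of $\widehat{\mathcal A}$ are at most $1-\gamma/2$. So $\widehat{\mathcal A}^L-\Pi$ is within $e^{-\gamma L/2}$ of an operator of rank at most $2k$. It acts on a space of dimension $p^4\le k^4$, so its Hilbert–Schmidt norm is at most $C\sqrt k\,\nu$. Gaussian concentration now gives, for all $l$ and with probability $1-O(1/k)$,
$$\|\widehat\Phi(Z_l)-\Phi(Z_l)\|_F\le C\sqrt{kL}\,\nu,\qquad\|\Phi(Z_l)\|\le C\sqrt L .$$
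The second bound uses $\|\Phi(Z_l)\|\le\max_i|c_i|/\gamma$. Finally,
$$\widehat M_l-M_l=\widehat F\big(\widehat\Phi(Z_l)-\Phi(Z_l)\big)\widehat F+(\widehat F-F)\Phi(Z_l)\widehat F+F\Phi(Z_l)(\widehat F-F),$$
and $\|F\|,\|\widehat F\|\le1/\gamma$. $\blacksquare$

### D.3 The Random Walk

For $\sigma\in\{0,1\}^L$, let $\widehat Q_\sigma:=h_{\sigma_L}(\widehat M_L)\cdots h_{\sigma_1}(\widehat M_1)$, and define $Q_\sigma$ likewise from the $M_l$. A walk starts at $e_j$ and makes the choices $\sigma$ with probability $\|\widehat Q_\sigma e_j\|^2/p^2$.

For symmetric $M$ and any $X$, the identity $h_0^2+h_1^2=1$ gives
$$\sum_{s=0,1}\|h_s(M)X\|_F^2=\sum_{s=0,1}\|Xh_s(M)\|_F^2=\|X\|_F^2 .$$
Replace the factors of $\widehat Q_\sigma$ one at a time, and use (F4) and Lemma D.1. This gives
$$\Big(\sum_\sigma\|\widehat Q_\sigma-Q_\sigma\|_F^2\Big)^{1/2}\le C\sum_l\|\widehat M_l-M_l\|_F\le CL^{3/2}\sqrt k\,\nu. \tag{14}$$

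Let $U_i=u_iu_i^\top$ for $i\ge1$, let $U_0$ project onto the kernel of $B$, and set $\lambda_{l0}=0$. By (13),
$$Q_\sigma=\sum_{i=0}^k\pi_i(\sigma)U_i,\qquad\pi_i(\sigma):=\prod_lh_{\sigma_l}(\lambda_{li}),\qquad\sum_\sigma\pi_i(\sigma)^2=1 .$$
Give $\sigma$ a **label** $i(\sigma)$ that maximizes $|\pi_i(\sigma)|$. Then
$$\sum_i\sum_{\sigma:\,i(\sigma)\ne i}\pi_i(\sigma)^2\le\sum_{i\ne i'}\sum_\sigma|\pi_i(\sigma)\pi_{i'}(\sigma)|=\sum_{i\ne i'}\prod_l\chi(\lambda_{li},\lambda_{li'}), \tag{15}$$
where $\chi(\lambda,\lambda'):=\sum_{s=0,1}|h_s(\lambda)h_s(\lambda')|\le1$.

Equality in the last bound requires $|h_0(\lambda)|=|h_0(\lambda')|$, which has probability zero for each pair in (15). The Gaussian covariances range over a compact set of nondegenerate matrices, so $\mathbb E\chi(\lambda_{li},\lambda_{li'})\le1-c(\gamma)$. By independence over $l$ and Markov's inequality, (15) is at most $(\delta/k)^{10}$ with probability $1-O(1/k)$.

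We condition on this event and on that of Lemma D.1. For each pair $(j,\sigma)$, put
$$\widehat z:=\widehat Q_\sigma e_j,\qquad z:=\pi_{i(\sigma)}(\sigma)\,U_{i(\sigma)}e_j,\qquad \mathrm{err}:=\|\widehat z-z\|^2+\|\widehat\Psi\widehat z-\Psi z\|^2 .$$
Since every $U_i$ has rank at most $p^2\le k^2$, (14) and (15) give $\sum\|\widehat z-z\|^2\le CkL^3\nu^2$. Also $\sum\widehat z\widehat z^\top=I$, so $\sum\|(\widehat\Psi-\Psi)\widehat z\|^2=\|\widehat\Psi-\Psi\|_F^2$. As $\|\Psi\|\le C$, we obtain
$$\sum_{j,\sigma}\mathrm{err}\le CkL^3\nu^2 .$$

Let $\delta'=\delta/C_1$ for a large constant $C_1$. Call a pair **good** if $\mathrm{err}<\delta'^2\|\widehat z\|^2$, and **bad** otherwise. With $\beta:=\delta'^{-2}\sum\mathrm{err}$,
$$\sum_{\rm bad}\|\widehat z\|^2\le\beta,\qquad\sum_{\rm bad}\|z\|^2\le4\beta,\qquad\beta\le CkL^3\nu^2/\delta^2. \tag{16}$$

A good walk with label $0$ ends with $\|\widehat\Psi u\|\le\delta'$ and is discarded. A good walk with label $i\ge1$ ends with $\widehat\Psi u$ within $2\delta'$ of $\pm\Psi u_i$. By (12) it is kept. By the Davis–Kahan theorem, its candidate is within $\delta/7$ of $d_i$ if $C_1$ is large enough.

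### D.4 Clustering

By (15), the sum of $\|z\|^2$ over pairs with a given label $i\ge1$ is at least $3/4$. By (16), bad pairs contribute at most $1/4$ to this sum, except for at most $16\beta$ labels. For each remaining label, the good pairs have $\sum\|z\|^2\ge1/2$, and hence $\sum\|\widehat z\|^2\ge1/4$.

Among the $8Lp^2$ walks, the expected number of good walks with such a label is therefore at least $2L$. The expected number of bad walks is at most $8L\beta$. By Chernoff bounds, with probability $1-O(1/k)$:

- every non-exceptional label receives at least $L$ good walks;
- there are at most $\max(44\beta,1/2)\,L$ bad walks.

Call an output **spurious** if no good candidate lies within $2\delta/7$ of it. The balls of this radius around the outputs are disjoint, and each contains at least $L$ candidates. So at most $44\beta$ outputs are spurious. Every other output is within $3\delta/7$ of a component, and no two are that close to the same component. This defines the matching.

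A non-exceptional component has a popular good candidate. By maximality, it has an output within $\delta$. By Assumption 2.1(b), distinct components are at distance at least $\sqrt{\gamma/2}>2\delta$. So that output is within $\delta$ of no other component, and it is either matched to this one or spurious.

At most $60\beta$ vectors are therefore unmatched on each side. By (16),
$$60\beta\le CkL^5\eta^2/\delta^2+1/2 .$$
The number of unmatched vectors is an integer, so the term $1/2$ can be dropped after doubling $C$.

### D.5 Computational Complexity

We count operations on $p^2\times p^2$ matrices.

- The $L+1$ evaluations of $\widehat\Phi$ take $O(L^2)$ products and symmetrizations.
- The matrices $h_s(\widehat M_l)$ take $O(L)$ products and inversions.
- Advancing all walks by one step takes $O(L)$ products.
- All inner products between candidates take $O(L^2)$ products.

Two subroutines are approximate. First, we have
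$$f(\lambda)=\big((\lambda+\gamma^2+|\lambda-\gamma^2|)/2\big)^{-1/2}.$$
Since $\|\widehat B\|\le\sqrt k$, the Newton–Schulz iterations for the sign and the inverse square root (Higham, 2008) compute $\widehat F$ within $e^{-L}$ in $O(L)$ products. This error is absorbed in Lemma D.1.

Second, for a good walk that is kept, the dominant eigenvalue exceeds the others in modulus by a constant factor. So $O(L)$ power iterations from a random start, each of cost $O(p^2)$, find its candidate to the accuracy needed. They succeed for all such walks with probability $1-O(1/k)$.

The total is $p^{2\omega+o(1)}L^2$ operations. This proves Theorem 2.2. $\blacksquare$

### D.6 Proof of Main Theorem 2.1

**Part (i)** combines Theorems 2.2 and 2.3.

**Part (ii).** Let $p'=\lceil2\sqrt k\rceil$. If $p\le p'$, then $p^2=O(k)$, and (i) leaves no vector unmatched.

Otherwise, let $\mathcal R$ take a matrix to its leading $p'\times p'$ block. Let $d_i'$ be the first $p'$ coordinates of $d_i$, normalized. These vectors are independent and uniform, and $p'\le k\le p'^2/4$. So Theorem 2.3 applies to them with $\varepsilon=1/4$.

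With probability $1-O(1/k)$, every $d_i$ has first coordinate at least $k^{-3}$ in modulus. Assumption 2.1(a) for the $d_i'$ then gives
$$\Big\|\mathcal R\sum_ic_ia_i\Big\|\ge\sqrt\gamma\,k^{-6}\|c\|\ge\sqrt\gamma\,k^{-7}\Big\|\sum_ic_ia_i\Big\| .$$
Hence $\mathcal R$ has an inverse of norm $k^{O(1)}$ on both $\mathcal RW$ and $\mathcal R\widehat W$. The projectors onto these two spaces differ by $k^{O(1)}\eta$.

Run Step II on $\mathcal R\widehat W$ with accuracy $\delta/k^{C'}$. By (i), it recovers every $d_i'$ if $C$ is large compared with $C'$. Let $H_1,\dots,H_k$ be the given basis. For each estimate of $d_i'd_i'^\top$, find by least squares the nearest matrix of the form $\sum_jw_j\mathcal RH_j$. Then $\sum_jw_jH_j$ is within $k^{O(1)}(\delta/k^{C'}+\eta)$ of $t\,d_id_i^\top$, for some $t\ge1$. For $C'$ large, its normalized first column is within $\delta$ of $d_i$.

Only the leading blocks and the first columns of the $H_j$ are used. Since $p\le k$, all of this additional linear algebra is on matrices of size $O(k)\times O(k)$.

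**Part (iii).** By Assumption 2.1(a), the matrix $\sum_i\kappa_ia_ia_i^\top$ has range $W$, and its $k$-th singular value is at least $\gamma$. By the Davis–Kahan theorem, the dominant $k$-dimensional eigenspace of the input is within $C\eta$ of $W$. For $\eta\le\gamma/3$, the $k$-th singular value of the input is at least twice the next one. So $O(L)$ steps of subspace iteration from a Gaussian start give, with probability $1-O(1/k)$, a subspace within $C\eta+(\delta/k)^5$ of $W$. Now apply (i). The additive term is removed by integrality, as in Section D.4. $\blacksquare$
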